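# A Short Average-Case Analysis of Learning Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Stephan and Zeugmann showed that a polynomial of unknown degree $n$ over $\mathbb{F}_q$ can be learned from its remainders modulo random polynomials of geometrically distributed degree. Their learner uses on average at most $q^7n^2$ examples and time $O(n^2\log n)$. We give a simpler proof, with $8q^3n^2$ in place of $q^7n^2$. Our learner needs neither an irreducibility test nor a list of earlier moduli, and its analysis does not count irreducible polynomials. The example bound comes from the fact that a non-zero polynomial of degree at most $n$ has at most $n$ roots.

We also give a short proof of their theorem on integer-valued polynomials, based on rounding and one telescoping sum.

## 1 Introduction

In Gold's [4] model of *learning in the limit*, a learner reads an infinite sequence of examples and outputs hypotheses. It has converged once its current hypothesis and all later ones are correct. If the examples are drawn independently at random, one may ask for the expected number of examples and of computation steps until convergence.

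Stephan and Zeugmann [6] studied these quantities for univariate polynomials. Our main concern is their Theorem 11, where the target is some $g\in\mathbb{F}_q[x]$ and the examples are pairs $(a,\,g\bmod a)$. Their proof is the only earlier one we know. Their learner tests each modulus for irreducibility, looks it up in an ordered list, and combines the new irreducible moduli by Chinese remaindering. The example bound rests on an estimate for the number of irreducible polynomials of a given degree. The time bound treats the tests and the updates separately, amortizing the updates over the whole run and giving the last one special treatment.

We keep their idea of maintaining $g$ modulo a growing polynomial $d$, and change two things.

(1) An example is used if and only if $q^{\deg(a)}>\deg(d)$. An update takes time roughly linear in $\deg(d)$, and this rule makes its probability roughly $1/\deg(d)$. So every single round is cheap on average, and no amortization is needed.

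(2) Progress is measured by the roots of $d$ in one extension field. Each element of that field becomes a root after a short expected wait, but only $n$ of them can do so while $\deg(d)\le n$. Linearity of expectation then gives the example bound.

The other principal result of [6], their Theorem 3, recovers an integer-valued polynomial from its value at one large argument. The proof there increments the coefficients greedily and refutes two possible kinds of error. We round instead, which leaves one inequality to check.

The tools are classical. Chinese remaindering for moduli with common factors is treated by Ore [5] and, for polynomials, by Xiao and Xia [9]. The connection between remainders and evaluations is familiar from coding theory (cf. Stone [7], Yu and Loeliger [10]). Extension fields also underlie the usual count of irreducible polynomials (cf. Berlekamp [1]), but we need only their existence. Costs are summed up to a stopping time as in Wald [8]. Reading coefficients as the digits of one large value is folklore (cf., e.g., Cook [2]).

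We write $\mathbb{N}=\{0,1,2,\dots\}$, denote by $\mathbb{F}_q$ the field of order $q$, and set $\deg(0)=-\infty$. In time bounds $q$ is fixed, and field operations and index operations take unit time. We use the following textbook facts.

PROPOSITION 1.

(1) *If independent trials succeed with probability $r>0$, then the index of the first success has expectation $1/r$.*

(2) *For every $m\ge1$, the field $\mathbb{F}_q$ is contained in a field with $q^m$ elements* (cf. [1]).

(3) *For two polynomials of degrees at most $k$ and $\ell$, schoolbook multiplication, division with remainder and the extended Euclidean algorithm take time $O((k+1)(\ell+1))$* (cf. [3, Chapters 2 and 3]).

Section 2 deals with integer-valued polynomials. Section 3, which is independent of it, proves the main theorem. Section 4 compares that proof with the original one.

## 2 Learning Polynomials from One Large Argument

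Every integer-valued polynomial has a unique representation $g(x)=\sum_i a_i\binom{x}{i}$ with integers $a_i$, almost all zero. Following [6], let

$$\mathrm{size}(g)=\max\{1,\deg(g),|a_0|,|a_1|,\dots\}.$$

The examples are pairs $(x,g(x))$ with $x\in\mathbb{N}$, and $f(k)>0$ is the probability that $x\ge k$.

Theorem 3 of [6] gives the lower bound $1/f(n)$ and the upper bound $1/f(5n^2)$ for targets of size $n$. The lower bound cannot hold for every learner on each individual target, since a learner may conjecture a fixed polynomial until the data refute it. What is proved in [6] is that this many examples are needed to separate the two targets $\pm\binom{x}{n}$. We prove the bound in this sense for every target.

THEOREM 2. *For integer-valued targets $g$ of size $n$, with $n$ unknown to the learner, the following holds.*

(1) *For each $g$ there is another target $g^*$ of size $n$ such that on average $1/f(n)$ examples are needed to distinguish $g$ from $g^*$.*

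(2) *One algorithm learns every $g$ from on average at most $1/f(2n^2+2n-1)\le 1/f(5n^2)$ examples.*

*Proof.* For Assertion (1), obtain $g^*$ by replacing $a_n$ with an element of $\{n,-n\}$ different from $a_n$. Then $g-g^*$ is a non-zero multiple of $\binom{x}{n}$. So an example distinguishes the two targets exactly if $x\ge n$, and Proposition 1(1) applies.

For Assertion (2), use the following learner.

> Let $(x,y)$ be the example with the largest $x$ so far.
>
> Let $N\in\mathbb{N}$ be maximal with $2N(N+1)\le x+1$.
>
> For $m=N,N-1,\dots,0$, let $c_m$ be an integer nearest to $y/\binom{x}{m}$, and subtract $c_m\binom{x}{m}$ from $y$.
>
> Output the polynomial with coefficients $c_0,\dots,c_N$ in the binomial basis.

Suppose that $x\ge 2n^2+2n-1$, that is, $N\ge n$. For $0\le i<N$ we have

$$\binom{x}{i+1}-\binom{x}{i}=\Bigl(\frac{x+1}{i+1}-2\Bigr)\binom{x}{i}\ \ge\ 2N\binom{x}{i}\ \ge\ 2|a_i|\binom{x}{i}.$$

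Summing over $i<m$ gives, for every $m\le N$,

$$\Bigl|\sum_{i<m}a_i\binom{x}{i}\Bigr|<\frac12\binom{x}{m}.$$

Thus, if the terms above the $m$-th have been subtracted correctly, then $y/\binom{x}{m}$ differs from $a_m$ by less than $1/2$, and $c_m=a_m$. By downward induction the output is $g$.

The learner has therefore converged once an argument $x\ge 2n^2+2n-1$ has appeared. Proposition 1(1) gives the bound. ∎

EXAMPLE 3. The target $(x+1)^2=1+3\binom{x}{1}+2\binom{x}{2}$ has size $3$. On the example $(23,576)$ the learner takes $N=3$. It rounds $576/1771$, $576/253$, $70/23$ and $1/1$, obtaining $c_3=0$, $c_2=2$, $c_1=3$ and $c_0=1$.

## 3 Learning from Remainder Sequences

Now the target is $g\in\mathbb{F}_q[x]$, and an example is a pair $(a,b)$ with $a\neq0$ and $b=g\bmod a$. The moduli are drawn independently from the distribution generated by $f(k)=q^{-k}$ in the sense of [6]. This means that $\Pr(\deg(a)\ge k)=q^{-k}$ and that polynomials of equal degree are equally likely. So each particular polynomial of degree $k$ has probability

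$$\frac{q^{-k}-q^{-k-1}}{(q-1)q^k}=q^{-2k-1}.$$

Since $8q^3\le q^6$, the next result contains Theorem 11 of [6].

THEOREM 4. *There is an algorithm which learns all of $\mathbb{F}_q[x]$ from remainder sequences drawn according to $f(k)=q^{-k}$. On every target of degree at most $n$, where $n\ge1$ is unknown to the learner, it needs on average at most $8q^3n^2$ examples and time $O(n^2\log n)$ until convergence.*

*Proof.* The learner stores two polynomials $d$ and $h$.

```
Start with d = 1 and h = 0. In each round:
    Read (a, b).
    If q^deg(a) > deg(d) then
        Compute c = gcd(a, d) and s with s·d ≡ c (mod a)
            by the extended Euclidean algorithm.
        Let u = a/c and e = (s·(b − h)/c) mod u.
        Replace (h, d) by (h + e·d, u·d) and output h.
```

An update replaces $d$ by a least common multiple of $d$ and $a$.

First, we check that $h=g\bmod d$ at all times. This is true initially. Suppose it holds before an update, and write $g=h+wd$. Then $b-h\equiv wd\pmod a$, so $c$ divides $b-h$, and $s(b-h)\equiv wc\pmod a$. Dividing by $c$ shows that $e=w\bmod u$. Hence $h+ed$ is congruent to $g$ modulo $ud$ and has smaller degree than $ud$, as required.

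Let $T$ be the first round after which $\deg(d)>n$, with $T=\infty$ if there is none. From round $T$ on, the hypothesis is $g$.

Second, we bound the number of examples. Let $Q=q^m$ be the least power of $q$ with $Q\ge2n$, so that $Q<2qn$. For each $\alpha\in\mathbb{F}_Q$, the elements $1,\alpha,\dots,\alpha^m$ are linearly dependent over $\mathbb{F}_q$. Multiplying the resulting polynomial by a power of $x$, we get some $a_\alpha\in\mathbb{F}_q[x]$ of degree exactly $m$ with $a_\alpha(\alpha)=0$. Let $T_\alpha$ be the first round whose modulus is $a_\alpha$. By Proposition 1(1), $E[T_\alpha]=qQ^2$.

If $T_\alpha<T$, then $a_\alpha$ passes the learner's test, because $q^m>n\ge\deg(d)$. So $\alpha$ is a root of $d$ from that round on. But before round $T$, the polynomial $d$ has at most $n$ roots. Hence $T_\alpha\ge T$ for at least $Q-n\ge Q/2$ elements $\alpha$, and

$$T\ \le\ \frac{2}{Q}\sum_{\alpha\in\mathbb{F}_Q}T_\alpha. \tag{$*$}$$

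Taking expectations yields $E[T]\le 2qQ^2<8q^3n^2$.

Third, we bound the time. Consider a round that starts with $D=\deg(d)\le n$, and let $j\in\mathbb{N}$ be least with $q^j>D$. Then $j\le m$. The learner recomputes $j$ at each update, so for a modulus of degree $k$ its test is just $k\ge j$.

Reading and testing take time $O(k+1)$. Each multiplication, division and gcd computation of an update has one operand of degree at most $k$ and one of degree at most $D+2k$. By Proposition 1(3), the update takes time $O((k+1)^2+D(k+1))$, which also covers the output and the new $j$. Degree $k$ has probability at most $q^{-k}$, independently of the past, and $D<q^j$. So, given the past, the expected cost of the round is at most a constant times

$$\sum_{k\ge0}\frac{(k+1)^2}{q^{k}}+\sum_{k\ge j}\frac{k+1}{q^{k-j}}\ =\ O(j+1)\ =\ O(m).$$

Whether $T\ge t$ is decided before round $t$. The expected total cost of rounds $1,\dots,T$ is therefore at most

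$$O(m)\sum_{t\ge1}\Pr(T\ge t)=O(m)\,E[T]=O(n^2\log n).\qquad ∎$$

The field $\mathbb{F}_Q$ occurs only in the analysis. The polynomials $a_\alpha$ need not be distinct, coprime or irreducible, and the times $T_\alpha$ need not be independent. Moreover, $(*)$ holds for each individual sequence. So the learner converges on *every* remainder sequence in which all non-zero moduli occur.

EXAMPLE 5. We take the target $x^3\in\mathbb{F}_3[x]$, which also serves as the illustration in [6]. The table shows the variables after each round.

| example | $3^{\deg(a)}>\deg(d)$? | $c$ | $e$ | $d$ | $h$ |
|---|---|---|---|---|---|
| – | – | – | – | $1$ | $0$ |
| $(x^2,0)$ | yes | $1$ | $0$ | $x^2$ | $0$ |
| $(x^2+x,x)$ | yes | $x$ | $2$ | $x^3+x^2$ | $2x^2$ |
| $(x+2,1)$ | no | – | – | $x^3+x^2$ | $2x^2$ |
| $(x^2+2,x)$ | yes | $x+1$ | $1$ | $x^4+2x^2$ | $x^3$ |

Now $\deg(d)>3$, and the hypothesis never changes again. All three moduli used are reducible, so the learner of [6] would have discarded them.

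## 4 Conclusions

We have proved the example and time bounds of Stephan and Zeugmann for remainder sequences in the same model and with a smaller constant in the example bound. One comparison of degrees replaces the normalization of the moduli, the irreducibility test and the ordered list. In return, the Chinese remainder step divides out a greatest common divisor.

In the analysis, inequality $(*)$ replaces both the estimate for the number of irreducible polynomials and the process of collecting unseen ones. A single bound on the expected cost of a round replaces the separate accounts for the tests, the updates and the last update.

## References

[1] E.R. Berlekamp. *Algebraic Coding Theory.* McGraw-Hill, New York, 1968.

[2] J.D. Cook. Blog post on determining a polynomial from two values, March 27, 2012. https://www.johndcook.com/blog/2012/03/27/polynomial-trick/

[3] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra.* Third edition, Cambridge University Press, 2013.

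[4] E.M. Gold. Language identification in the limit. *Information and Control* 10:447–474, 1967.

[5] O. Ore. The general Chinese remainder theorem. *American Mathematical Monthly* 59:365–370, 1952.

[6] F. Stephan and T. Zeugmann. Average-case complexity of learning polynomials. *in* "Proc. 13th Annual Conference on Computational Learning Theory," (N. Cesa-Bianchi and S. Goldman, Eds.), pp. 59–68, Morgan Kaufmann 2000.

[7] J.J. Stone. Multiple-burst error correction with the Chinese remainder theorem. *Journal of the Society for Industrial and Applied Mathematics* 11:74–81, 1963.

[8] A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics* 15:283–296, 1944.

[9] L. Xiao and X.-G. Xia. Error correction in polynomial remainder codes with non-pairwise coprime moduli and robust Chinese remainder theorem for polynomials. arXiv:1501.00163, 2015.

[10] J.-H. Yu and H.-A. Loeliger. On polynomial remainder codes. arXiv:1201.1812, 2012.
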